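# Exceptional exponents for Bregman Lipschitz-type equilibrium problems in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid proximal point algorithm of Safari, Moradlou and Khalilzadeh for split equilibrium problems requires a bifunction which, on the whole space, is pseudomonotone, convex in its second argument, jointly weakly continuous and of Bregman Lipschitz type. We determine when these hypotheses reach beyond minimization in $W_0^{1,p}(\Omega;\mathbb R^m)$, where $\Omega\subset\mathbb R^n$ is bounded and open, $p\ge2$, and the norm is $\|\nabla u\|_{L_p}$. They do so exactly when $p$ is an even integer not exceeding $2\min\{m,n\}$, or an integer not exceeding $\min\{m+1,n\}$. At these exponents we use Jacobian minors to construct monotone examples that no objective function represents. At every other exponent, each admissible bifunction has a quasiconvex objective function whose minimizers on every closed convex set are precisely its equilibria. For vector fields in three dimensions, the exceptional exponents are $2,3,4$ and $6$.

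**Mathematics Subject Classification (2020).** 47J25, 47H05, 49J45, 90C33

**Keywords.** split equilibrium problem, Bregman distance, Lipschitz-type condition, rank-one convexity, Jacobian determinant

## 1. Introduction

Let $X$ be a real Banach space, let $C\subseteq X$ be nonempty, closed and convex, and let $f:X\times X\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* asks for a point of

$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \text{ for all }y\in C\}.$$

The *split equilibrium problem* asks for a point of $EP(f,C)$ whose image under a bounded linear operator solves a second equilibrium problem. Minimization of $\Phi$ is the case $f(x,y)=\Phi(y)-\Phi(x)$. The model is valuable because it also contains games and variational inequalities that have no objective function.

In 1995, Antipin [2] studied an extragradient method for equilibrium problems. In 2008, Quoc, Muu and Nguyen [14] treated pseudomonotone bifunctions under Mastroeni's condition [12],

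$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

To work in Banach spaces, Jouymandi and Moradlou [11] and Eskandani, Raeisi and Rassias [8] replaced the squared norms by Bregman distances; see also [9]. For operators, the resulting condition is the relative Lipschitzness of Cohen, Sidford and Tian [6].

In 2022, Safari, Moradlou and Khalilzadeh [15] proposed a hybrid proximal point algorithm for split equilibrium problems in $p$-uniformly convex, uniformly smooth spaces. Their hypothesis on $f$, called Condition B and recalled in Section 3, combines joint weak continuity with the Lipschitz-type inequality for the Bregman distance of $\|\cdot\|^p/p$. It is imposed on all of $X$, since one subproblem is solved over a half-space. Their examples are Euclidean, which leaves open what is gained when $p>2$.

Bifunctions satisfying the exact triangle inequality, that is, $c_1=c_2=0$, are known to be closely tied to optimization [5]. Recently, Vyas and Bullins [16] gave particular operators for which a relative Lipschitz condition fails because of their nonconservative part. We know of no earlier classification of the kind proved here.

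In this paper we settle the question for $X=W_0^{1,p}(\Omega;\mathbb R^m)$ with the gradient norm, where $\Omega\subset\mathbb R^n$ is bounded and open and $p\ge2$. With $k$ ranging over the integers, put

$$\mathcal E(m,n)=\{2k:1\le k\le\min\{m,n\}\}\ \cup\ \{k:3\le k\le\min\{m+1,n\}\}. \tag{1.1}$$

Theorem 3.10 shows that Condition B admits something other than a minimization problem if and only if $p\in\mathcal E(m,n)$. At all other exponents, a bifunction that satisfies the remaining hypotheses and has no objective function has no finite constants $c_1,c_2$. The rule $\lambda<\min\{1/c_1,1/c_2\}$ of [15] then offers no step size.

The reason is that weak continuity lets us replace the Bregman distance by its relaxation. Along rays from the origin, the relaxed distance vanishes to second order unless a Jacobian minor of the right degree prevents it. The proof uses Dacorogna's relaxation theorem [7] and Mignot's differentiability theorem [13]. The examples rest on the classical weak continuity of minors [3]. We do not use the convergence theorem of [15].

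Section 2 collects the tools, and Section 3 proves the classification. Section 4 treats monotone variational inequalities. Section 5 shows that both joint weak continuity and the choice of norm matter.

## 2. Preliminaries

Throughout, $m,n\ge1$, $2\le p<\infty$, and $\Omega\subset\mathbb R^n$ is nonempty, bounded and open. The Euclidean norm of a vector or matrix is $|\cdot|$, and $t^+=\max\{t,0\}$. We write $a\lesssim b$ if $a\le\kappa b$ with $\kappa$ depending only on the fixed data, and $a\asymp b$ if also $b\lesssim a$. A *plane* is a two-dimensional linear subspace, identified with $\mathbb R^2$.

### 2.1. Bregman distance

Unless stated otherwise,

$$X=W_0^{1,p}(\Omega;\mathbb R^m),\qquad \|u\|=\Big(\int_\Omega|\nabla u|^p\Big)^{1/p}.$$

This space is $p$-uniformly convex and uniformly smooth. The components of $u$ are $u^1,\dots,u^m$. The duality mapping $J_p$ is the derivative of $\|\cdot\|^p/p$, and

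$$\Delta_p(x,y)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle J_px,y-x\rangle .$$

For Euclidean vectors, Taylor's formula gives the standard estimate

$$\tfrac1p|b|^p-\tfrac1p|a|^p-|a|^{p-2}a\cdot(b-a)\asymp(|a|+|b|)^{p-2}|b-a|^2. \tag{2.1}$$

Consequently

$$\Delta_p(x,y)\asymp\Delta_p(y,x)\asymp\int_\Omega\big(|\nabla y|+|\nabla(x-y)|\big)^{p-2}|\nabla(x-y)|^2, \tag{2.2}$$

and, by Hölder's inequality,

$$\|x-y\|^p\lesssim\Delta_p(x,y)\lesssim(\|x\|+\|y\|)^{p-2}\|x-y\|^2. \tag{2.3}$$

### 2.2. Rank-one convexity and relaxation

A real function on $\mathbb R^{N\times n}$ is *rank-one convex* if it is convex along every line whose direction has rank one. Such a function is continuous, and it is convex in each column separately.

**Lemma 2.1** ([7, Theorems 5.3 and 9.1]). *Let $W:\mathbb R^{N\times n}\to\mathbb R$ be continuous with $W(Z)\asymp|Z|^p$. Its quasiconvex envelope $QW$ in the sense of Morrey is rank-one convex, and $0\le QW\le W$. For every $U\in W_0^{1,p}(\Omega;\mathbb R^N)$ there are $U_j\rightharpoonup U$ in that space such that*

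$$\int_\Omega W(\nabla U_j)\to\int_\Omega QW(\nabla U).$$

Elsewhere in the paper, "quasiconvex" means that the sublevel sets are convex.

### 2.3. Jacobian minors

Fix $\rho\in C_c^\infty(\mathbb R^n)$ with integral one, and let $\Sigma=\Omega\times(0,1)$. For $v\in W_0^{1,p}(\Omega)$, extended by zero, put

$$\tilde v(\xi,t)=\int v(\xi-t\eta)\rho(\eta)\,d\eta,\qquad Kv=\nabla_{\xi,t}\tilde v\quad\text{on }\Sigma .$$

On $X$, the operator $K$ acts componentwise. For $\psi\in C_c^\infty(\Omega)$ and an integer $1\le k\le\min\{n,p\}$, put

$$\Lambda_\psi(v_1,\dots,v_k)=\int_\Omega\psi\,\det(\partial_iv_j)_{i,j\le k}.$$

Estimating a Jacobian through an extension to one more dimension is a known device; see Brezis and Nguyen [4].

**Lemma 2.2.** *The operator $K$ is compact from $W_0^{1,p}(\Omega)$ to $L_p(\Sigma;\mathbb R^{n+1})$, and*

$$|\Lambda_\psi(v_1,\dots,v_k)|\lesssim\min\Big\{\int_\Omega\prod_i|\nabla v_i|,\ \int_\Sigma\prod_i|Kv_i|\Big\}. \tag{2.4}$$

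***Proof.*** The entries of $Kv(\cdot,t)$ are sums of convolutions of the $\partial_iv$ with smooth, compactly supported kernels whose $L_1$ norms do not depend on $t$. Hence $\|Kv(\cdot,t)\|_{L_p}\lesssim\|v\|$. If $v_j\rightharpoonup0$, then $Kv_j(\cdot,t)\to0$ pointwise and boundedly for each $t>0$. Dominated convergence, first in $\xi$ and then in $t$, proves compactness.

The first bound in (2.4) is immediate. For smooth $v_i$, Stokes' theorem gives

$$\Lambda_\psi(v_1,\dots,v_k)=\pm\int_\Sigma d\big((1-t)\psi\big)\wedge d\tilde v_1\wedge\dots\wedge d\tilde v_k\wedge d\xi_{k+1}\wedge\dots\wedge d\xi_n .$$

Since $k\le p$, this identity extends by density. It yields the second bound. □

### 2.4. Monotone mappings in the plane

**Lemma 2.3.** *Let $D_0$ have full measure in an open disc $D$. Let $b:D_0\to\mathbb R^2$ be bounded and measurable, with $b+\mu\,\mathrm{id}$ monotone for some $\mu$.*

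(i) *For almost every $x\in D_0$ there is a matrix $M(x)$ such that $b(z)=b(x)+M(x)(z-x)+o(|z-x|)$ as $z\to x$ in $D_0$.*

(ii) *If $M(x)$ is symmetric almost everywhere, then $\operatorname{curl}b=0$ in the sense of distributions.*

***Proof.*** By Mignot's theorem [13] (see also [1]), a maximal monotone operator on $\mathbb R^2$ is differentiable at almost every point of its domain. Applying it to a maximal extension of $b+\mu\,\mathrm{id}$ gives (i).

For (ii), add a multiple of the identity so that $b$ is strongly monotone. On a smaller disc $D'$, the mollifications $b_\varepsilon$ are monotone, injective and uniformly bounded. Every $2\times2$ matrix satisfies

$$\det M=\det\tfrac12(M+M^T)+\tfrac14(M_{21}-M_{12})^2.$$

Therefore

$$\int_{D'}(\operatorname{curl}b_\varepsilon)^2\le4\int_{D'}\det Db_\varepsilon=4\operatorname{area}b_\varepsilon(D'),$$

which is bounded in $\varepsilon$. By (i), $Db_\varepsilon\to M$ almost everywhere. Thus $\operatorname{curl}b_\varepsilon\to0$ almost everywhere, and the $L_2$ bound gives convergence in $L_1(D')$. □

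## 3. Main results

The *defect* of a bifunction $f:X\times X\to\mathbb R$ is

$$E_f(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

The hypothesis of [15] reads as follows.

**Condition B:**

- (B1) $f(x,x)=0$ for all $x$.
- (B2) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (B3) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- (B4) If $x_j\rightharpoonup x$ and $y_j\rightharpoonup y$, then $f(x_j,y_j)\to f(x,y)$.
- (B5) There are $c_1,c_2>0$ with $E_f(x,y,z)\le c_1\Delta_p(x,y)+c_2\Delta_p(y,z)$ for all $x,y,z\in X$.

The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. This implies (B2).

**Definition 3.1.** A bifunction $f$ is *reducible* if there is a function $\Phi:X\to\mathbb R$ such that $EP(f,C)=\operatorname{Argmin}_C\Phi$ for every nonempty closed convex set $C\subseteq X$.

### 3.1. Relaxation of the Lipschitz-type condition

We begin with a fact about square matrices. Related arguments occur in the study of extremal rank-one convex functions [10].

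**Lemma 3.2.** *Let $R:\mathbb R^{k\times k}\to[0,\infty)$ be rank-one convex and vanish on singular matrices. Then $R(I)\le R(S)/\det S$ whenever $\det S\ge1$.*

***Proof.*** Let $a,b\in\mathbb R^k$ with $-1<a\cdot b<0$. For any matrix $S$, the convex function $t\mapsto R(S(I+t\,a\otimes b))$ vanishes at $t=-1/(a\cdot b)>1$. Hence

$$R\big(S(I+a\otimes b)\big)\le(1+a\cdot b)R(S)=\det(I+a\otimes b)\,R(S).$$

By continuity, this also holds when $a\cdot b=0$. If $\det S\ge1$, then $S^{-1}$ is a product of $\operatorname{diag}(1/\det S,1,\dots,1)$ and elementary shears. Apply the inequality to these factors in turn. □

Write $Z\in\mathbb R^{3m\times n}$ as $Z=(\alpha;\beta)$, with upper block $\alpha\in\mathbb R^{m\times n}$ and lower block $\beta\in\mathbb R^{2m\times n}$. Put

$$W(Z)=|\alpha|^{p-2}|\beta|^2,$$

and let $\pi_\alpha$ be the orthogonal projection of $\mathbb R^n$ onto $\ker\alpha$. The set (1.1) arises in the next lemma.

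**Lemma 3.3.** *Let $p\notin\mathcal E(m,n)$, and let $V$ be rank-one convex with $0\le V\le W$. Then*

$$V(\alpha;\beta)\le2^{p-2}|\alpha|^{p-2}|\beta\pi_\alpha|^2. \tag{3.1}$$

***Proof.*** Note that $p>2$. Let $r=\operatorname{rank}\alpha$ and $k=\operatorname{rank}Z$. Take columns with respect to an orthonormal basis whose first $r$ vectors span the row space of $\alpha$ and whose first $k$ vectors span that of $Z$. Split each of the first $r$ columns as

$$(a;b)=\tfrac12(2a;0)+\tfrac12(0;2b).$$

By convexity in each column, $V(Z)$ is at most the average of $V$ over the resulting $2^r$ matrices $Z'$. In each $Z'$, some $i\le r$ of the first $k$ columns have the form $(a;0)$. The other $j=k-i$ have the form $(0;b)$, and all later columns vanish.

We first prove, by induction on $k$, that

$$V(Z)=0\quad\text{whenever }\operatorname{rank}\alpha\le m-1. \tag{3.2}$$

The case $k=0$ is clear. For the inductive step it suffices to show that each $V(Z')$ is zero. If $i=0$ or $j=0$, then $W(Z')=0$. So let $i,j\ge1$, and define

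$$R(S)=V\big(Z'\operatorname{diag}(S,0)\big),\qquad S\in\mathbb R^{k\times k}.$$

This function is rank-one convex. If $S$ is singular, the argument of $V$ has rank less than $k$, and its upper block has rank at most $m-1$. Thus $R(S)=0$ by induction.

Apply Lemma 3.2 to the diagonal matrix that multiplies the $i$ columns by $\lambda>0$ and the $j$ columns by $\mu>0$. Since $V\le W$, we obtain

$$V(Z')\le\lambda^{p-2-i}\mu^{2-j}\,W(Z')\qquad\text{whenever }\lambda^i\mu^j\ge1 .$$

The factor in front of $W(Z')$ can be made arbitrarily small:

- If $j\ge3$, take $\lambda=1$ and let $\mu\to\infty$.
- If $j=2$, take $\mu=\lambda^{-i/2}$. The factor is $\lambda^{p-k}$. Here $3\le k=i+2\le\min\{m+1,n\}$, so $p\ne k$.
- If $j=1$, take $\mu=\lambda^{-i}$. The factor is $\lambda^{p-2k}$. Here $k=i+1\le\min\{m,n\}$, so $p\ne2k$.

In the last two cases let $\lambda$ tend to $0$ or to $\infty$. This proves (3.2).

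It remains to consider $r=m$. By (3.2), $V$ vanishes at every $Z'$ except possibly $(2\alpha;\beta\pi_\alpha)$. Bounding that value by $W$ gives (3.1). □

**Lemma 3.4.** *Let $p\notin\mathcal E(m,n)$, and let $f$ satisfy (B4) and (B5). There is $\kappa>0$ such that, for all $x,u_1,u_2,u_3\in X$,*

$$\limsup_{\delta\downarrow0}\frac{E_f(x+\delta u_1,x+\delta u_2,x+\delta u_3)}{\delta^2}\le\kappa\|x\|^{p-2}\sum_{i=1}^2\operatorname{dist}(u_{i+1}-u_i,\mathbb Rx)^2 .$$

***Proof.*** Put $h=u_1-u_2$, $h'=u_3-u_2$ and $U=(x,h,h')$. Fix $\varepsilon>0$ and let $W_\varepsilon(Z)=W(Z)+\varepsilon|Z|^p$. Let $U_j=(x_j,h_j,h_j')\rightharpoonup U$ be the sequence that Lemma 2.1 gives for $W_\varepsilon$.

Fix $\delta>0$ and put $y_j=x_j+\delta u_2$. By (B5), (2.2) and Hölder's inequality,

$$E_f(y_j+\delta h_j,\ y_j,\ y_j+\delta h_j')\le\kappa_0\delta^2\int_\Omega W(\nabla U_j)+\kappa_0\delta^p\big(\|u_2\|+\|h_j\|+\|h_j'\|\big)^p,$$

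where $\kappa_0$ does not depend on $\varepsilon$, $\delta$ or $j$. The sequence $U_j$ is bounded and independent of $\delta$. Let $j\to\infty$ using (B4), divide by $\delta^2$, and let $\delta\downarrow0$. The upper limit in the statement is then at most $\kappa_0\int_\Omega QW_\varepsilon(\nabla U)$.

As $\varepsilon\downarrow0$, the functions $QW_\varepsilon$ decrease to a rank-one convex function $V$ with $0\le V\le W$, and the integrals converge. Since $(\nabla x)\pi_{\nabla x}=0$, Lemma 3.3 gives, for all real $s,s'$,

$$V(\nabla U)\le2^{p-2}|\nabla x|^{p-2}\big(|\nabla(h-sx)|^2+|\nabla(h'-s'x)|^2\big).$$

Integrate, apply Hölder's inequality, and minimize over $s,s'$. □

### 3.2. Construction of the objective function

Let $f$ satisfy Condition B. By (B4) and reflexivity, $f$ is continuous and bounded on bounded sets. Define

$$F(x,v)=\lim_{t\downarrow0}\frac{f(x,x+tv)}t=\inf_{t>0}\frac{f(x,x+tv)}t .$$

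This function is sublinear in $v$, upper semicontinuous in $x$, and bounded on bounded sets. Put

$$G(x,v)=F(x,v)^+-F(x,-v)^+,\qquad\Gamma(y,z)=\int_0^1G\big(y+t(z-y),z-y\big)\,dt .$$

Our objective function will be $\Gamma(0,\cdot)$.

**Lemma 3.5.** *Let $f$ satisfy Condition B.*

(i) *If $F(x,v)\ge0$, then $F(x+tv,-v)\le0$ for all $t>0$.*

(ii) *For each ball there is $L$ such that, for $y,z$ in the ball and $v=z-y$,*

$$F(y,v)\le f(y,z)\le F(z,v)+L\|v\|^2, \tag{3.3}$$

$$G(y,v)-L\|v\|^2\le f(y,z)^+-f(z,y)^+\le G(z,v)+L\|v\|^2. \tag{3.4}$$

(iii) *$\Gamma$ is jointly weakly sequentially continuous.*

***Proof.*** (i) We have $f(x,x+tv)\ge0$. By (B2), $tF(x+tv,-v)\le f(x+tv,x)\le0$.

(ii) By (B5) and (2.3), on the concentric ball of triple radius we have

$$E_f(x_1,x_2,x_3)\le L_0\big(\|x_1-x_2\|^2+\|x_2-x_3\|^2\big)$$

for some $L_0$. Let $N$ be a power of two, $y_i=y+iv/N$ and $a_i=f(y_i,y_{i+1})$. By (B1) and convexity, for $0\le i<N$,

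$$2a_i\le f(y_i,y_{i+2})\le a_i+a_{i+1}+2L_0\|v\|^2/N^2 .$$

Hence $a_i\le a_N+2L_0\|v\|^2/N$. Now bisect $[y,z]$ repeatedly. The defects at the $r$th stage add up to at most $2^{-r}L_0\|v\|^2$, so

$$f(y,z)\le\sum_{i<N}a_i+L_0\|v\|^2\le Nf(z,z+v/N)+3L_0\|v\|^2 .$$

Letting $N\to\infty$ gives the right half of (3.3). The left half follows from the definition of $F$. Applying (3.3) to $(y,z)$ and to $(z,y)$ gives (3.4).

(iii) By (3.4), the function $t\mapsto G(y+tv,v)+2L\|v\|^2t$ is nondecreasing on $[0,1]$. So the left and right Riemann sums of $\Gamma(y,z)$ have error $O(1/N)$, uniformly on bounded sets. By (3.4) again,

$$\sum_{i<N}\big(f(y_i,y_{i+1})^+-f(y_{i+1},y_i)^+\big)\to\Gamma(y,z)$$

uniformly on bounded sets. Each of these sums is jointly weakly sequentially continuous by (B4). □

**Lemma 3.6.** *Let $p\notin\mathcal E(m,n)$, and let $f$ satisfy Condition B. Then $\Gamma(y,z)=\Gamma(0,z)-\Gamma(0,y)$ for all $y,z\in X$.*

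***Proof.*** It suffices to work in an arbitrary plane $P$. Choose its Euclidean norm so that $\|\cdot\|\le|\cdot|$.

*Step 1: a vector field.* Fix $v\ne0$. By Lemma 3.5(i), each line parallel to $v$ contains at most one point $x$ at which $F(x,v)$ and $F(x,-v)$ are both positive. Apply Fubini's theorem for a countable dense set of directions and use continuity in $v$. We obtain a set $P_0$ of full measure such that

$$\min\{F(x,v),F(x,-v)\}\le0\qquad(x\in P_0,\ v\in P).$$

For $x\in P_0$, write $F(x,\cdot)|_P$ as the support function of a compact convex set $T_x\subset\mathbb R^2$. This set lies on a ray from the origin. Indeed, if $a,a'\in T_x$ were nonzero with different directions, then $v=a/|a|-a'/|a'|$ would violate the last inequality. Let $b(x)$ be the point of $T_x$ of largest norm. Then

$$F(x,v)^+=(b(x)\cdot v)^+,\qquad G(x,v)=b(x)\cdot v .$$

The field $b$ is measurable and locally bounded. By (3.4), on each disc it becomes monotone after adding a multiple of the identity. So it has a derivative almost everywhere, in the sense of Lemma 2.3(i).

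*Step 2: rescaling.* We shall show that this derivative is symmetric almost everywhere. It vanishes at almost every point of $\{b=0\}$, by the Lebesgue density theorem. So fix a point of differentiability $x\ne0$ with $b(x)\ne0$, and let $M$ be the derivative there. Put

$$f_\delta(u,w)=\delta^{-2}\big(f(x+\delta u,x+\delta w)-\delta\,b(x)\cdot(w-u)\big).$$

Since $b(x)\in T_x$, we have $f_\delta(0,w)\ge0$. By Lemma 3.4, there is a linear functional $\ell$ on $P$ with $\ell(x)=0$ and

$$\limsup_{\delta\downarrow0}E_{f_\delta}(u_1,u_2,u_3)\le\ell(u_2-u_1)^2+\ell(u_3-u_2)^2. \tag{3.5}$$

Given $\varepsilon>0$, inequality (3.3) shows that for $y,z$ near $x$ with $z\in P_0$,

$$f(y,z)\le\big((b(x)+M(z-x))\cdot(z-y)\big)^++\varepsilon|z-x||z-y|+L|z-y|^2 .$$

By continuity, the restriction $z\in P_0$ can be dropped. Therefore

$$\limsup_{\delta\downarrow0}f_\delta(u,w)\le Mw\cdot(w-u)+L|w-u|^2\qquad\text{if }b(x)\cdot(w-u)>0. \tag{3.6}$$

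*Step 3: symmetry.* Choose $e$ with $b(x)\cdot e>0$, taking $e=\pm x$ if $b(x)\cdot x\ne0$. Let $v$ be any vector with $b(x)\cdot v=0$. For $N$ a power of two, subdivide the path $0\to e+v\to2e$ by the points

$$u_i=\tfrac iN(e+v),\qquad w_i=2e-\tfrac iN(e-v),\qquad0\le i\le N,$$

so that $u_N=w_N$. Put

$$S_{\delta,N}=\sum_{i<N}\big(f_\delta(u_i,u_{i+1})+f_\delta(w_{i+1},w_i)\big).$$

Estimate (3.6) applies to every term. Hence $\limsup_{N}\limsup_{\delta}S_{\delta,N}$ is at most the integral of $Mu\cdot du$ along the path, which equals

$$\tfrac12M(e+v)\cdot(e+v)+\tfrac12M(3e+v)\cdot(e-v)=2Me\cdot e+Mv\cdot e-Me\cdot v .$$

We compare $S_{\delta,N}$ with $f_\delta(0,2e)$ in two cases.

Suppose that $b(x)\cdot x\ne0$, so that $\ell(e)=0$. By telescoping,

$$f_\delta(0,2e)-S_{\delta,N}=\sum_{i<N}\big(E_{f_\delta}(u_i,u_{i+1},w_i)+E_{f_\delta}(u_{i+1},w_{i+1},w_i)\big).$$

Each $w_i-u_i$ is a multiple of $e$. By (3.5), the upper limit of this sum as $\delta\downarrow0$ is at most $3\ell(v)^2/N$.

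Suppose instead that $b(x)\cdot x=0$. Then $v\in\mathbb Rx$, so $\ell(v)=0$. Insert $e+v$ between $0$ and $2e$, and then bisect both sides repeatedly. By (3.5), the insertion contributes at most $2\ell(e)^2$, and the bisections contribute at most $\ell(e)^2$ for each side. So the upper limit of $f_\delta(0,2e)-S_{\delta,N}$ is at most $4\ell(e)^2$.

Since $f_\delta(0,2e)\ge0$, in both cases

$$0\le2Me\cdot e+4\ell(e)^2+Mv\cdot e-Me\cdot v .$$

We may replace $v$ by any real multiple of itself. Hence $Mv\cdot e=Me\cdot v$. For $v\ne0$ the vectors $e,v$ form a basis, so $M$ is symmetric.

*Step 4: integration.* By Lemma 2.3(ii), $b=\nabla\varphi$ almost everywhere for a locally Lipschitz function $\varphi$ on $P$. For each $v$, it follows that $\Gamma(y,y+v)=\varphi(y+v)-\varphi(y)$ for almost every $y$. Both sides are continuous, so this holds for every $y$. The assertion follows. □

### 3.3. The exceptional exponents

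We first give a test for irreducibility.

**Lemma 3.7.** *Let $f$ satisfy (B1) and (B3). Suppose that on some plane $P$ the directional derivative is $F(x,v)=T(x)\cdot v$, where $T$ is a $C^1$ field and $DT(a)$ is not symmetric for some $a\in P$. Then there is a convex quadratic function $q$ of two bounded linear functionals such that $\hat f(x,y)=f(x,y)+q(y)-q(x)$ is not reducible. Passing from $f$ to $\hat f$ preserves monotonicity and each of (B1), (B3), (B4) and (B5).*

***Proof.*** On $P$ put $q(x)=-T(a)\cdot x+\frac\mu2|x-a|^2$, and extend $q$ by a bounded projection onto $P$. The last assertion is clear.

The field $\hat T=T+\nabla q$ vanishes at $a$. For large $\mu$, its derivative $M$ at $a$ has a positive definite symmetric part and a nonzero skew part. Let $\tau$ be a unit tangent at a point $u$ of the ellipse $Mu\cdot u=1$. Only the skew part contributes to $Mu\cdot\tau$, and $u,\tau$ are independent. So $Mu\cdot\tau>0$ on the whole ellipse for one of its two orientations.

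The same inequality holds along the edges of a sufficiently fine inscribed polygon. Shrinking this polygon and translating it by $a$, we obtain points $x_0,\dots,x_N=x_0$ with

$$\hat T(x)\cdot(x_{i+1}-x_i)>0\qquad\text{for }x\in[x_i,x_{i+1}].$$

Thus $EP(\hat f,[x_i,x_{i+1}])=\{x_i\}$. A function $\Phi$ as in Definition 3.1 would satisfy $\Phi(x_0)<\dots<\Phi(x_N)=\Phi(x_0)$, which is impossible. □

**Lemma 3.8.** *Let $p=2k$, where $k$ is an integer with $1\le k\le\min\{m,n\}$. Then some monotone bifunction satisfying Condition B is not reducible.*

***Proof.*** Take $\psi_1,\psi_2\in C_c^\infty(\Omega)$ with integral one, supported in disjoint open balls contained in $\Omega$. Put

$$\Lambda_i(u)=\Lambda_{\psi_i}(u^1,\dots,u^k),\qquad\sigma_i=\sin\Lambda_i,\qquad\chi(u)=\int_\Sigma(1+|Ku|^2)^k,$$

and define

$$f(u,w)=\sigma_1(u)\sigma_2(w)-\sigma_2(u)\sigma_1(w)+\lambda\big(\chi(w)-\chi(u)\big). \tag{3.7}$$

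Then $f(u,w)=-f(w,u)$, so $f$ is monotone and satisfies (B1). Lemma 2.2 gives (B4).

By (2.4),

$$|\Lambda_i'(w)v|\lesssim\int_\Sigma|Kw|^{k-1}|Kv|,\qquad|\Lambda_i''(w)(v,v)|\lesssim\int_\Sigma|Kw|^{k-2}|Kv|^2,$$

where the second derivative is simply zero if $k=1$. By the Cauchy–Schwarz inequality,

$$|\sigma_i''(w)(v,v)|\lesssim\int_\Sigma(1+|Kw|^2)^{k-1}|Kv|^2\le\chi''(w)(v,v).$$

Since $|\sigma_i|\le1$, one large $\lambda$ makes every $f(u,\cdot)$ convex. These functions are continuous, so (B3) holds.

With $\sigma=(\sigma_1,\sigma_2)$, direct computation gives

$$E_f(x,y,z)=-\det\big(\sigma(y)-\sigma(x),\ \sigma(z)-\sigma(y)\big). \tag{3.8}$$

Because $2(k-1)=p-2$, estimates (2.4) and (2.2) yield

$$|\sigma(x)-\sigma(y)|^2\lesssim\Big(\int_\Omega\big(|\nabla y|+|\nabla(x-y)|\big)^{k-1}|\nabla(x-y)|\Big)^2\lesssim\Delta_p(x,y).$$

This proves (B5).

Choose a smooth $e_i$, supported in the $i$th ball, whose first $k$ components are $\xi_1,\dots,\xi_k$ near $\operatorname{supp}\psi_i$. Then $\Lambda_i(t_1e_1+t_2e_2)=t_i^k$. On this plane,

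$$T=\sigma_1\nabla\sigma_2-\sigma_2\nabla\sigma_1+\lambda\nabla\chi .$$

Its curl at $(1,1)$ is $2k^2\cos^21\ne0$. Apply Lemma 3.7. □

**Lemma 3.9.** *Let $p$ be an integer with $3\le p\le\min\{m+1,n\}$. Then some monotone bifunction satisfying Condition B is not reducible.*

***Proof.*** Take $\psi\in C_c^\infty(\Omega)$ with integral one. Define a homogeneous polynomial operator $B:X\to X^*$ of degree $p-1$ by

$$\langle Bu,v\rangle=\Lambda_\psi(u^1,\dots,u^{p-1},v^1).$$

The repeated component gives $\langle Bu,u\rangle=0$. Write $[u]=\|Ku\|_{L_p(\Sigma)}$ and put

$$f_0(u,w)=\langle Bu,w\rangle-\langle Bw,u\rangle+\lambda\big([w]^p-[u]^p\big).$$

*Step 1: the defect.* Using $\langle By,y\rangle=\langle Bx,x\rangle=\langle Bz,z\rangle=0$, we find

$$E_{f_0}(x,y,z)=\langle Bx-By,z-y\rangle+\langle Bz-By,y-x\rangle .$$

Let $d=\max\{|\nabla(x-y)|,|\nabla(z-y)|\}$ pointwise. By (2.4) and (2.2),

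$$|E_{f_0}(x,y,z)|\lesssim\int_\Omega(|\nabla y|+d)^{p-2}d^2\lesssim\Delta_p(x,y)+\Delta_p(y,z). \tag{3.9}$$

*Step 2: convexification.* Given $u,w,z$, put $a=|Kz|$, $b=|K(w-z)|$ and $c=|K(u-z)|$. By (2.4),

$$|\langle Bw-Bz-B'(z)(w-z),u\rangle|\lesssim\int_\Sigma(a+b)^{p-3}b^2(a+c)\le2\int_\Sigma(a+b)^{p-2}b^2+2[u-z]^p .$$

For the last inequality, consider separately the sets where $c\le a+b$ and where $c>a+b$. By (2.1), the last integral is bounded by a constant times the first-order Taylor remainder of $[\cdot]^p$ from $z$ to $w$. Hence we can fix $\lambda$ and $\kappa>0$ so large that

$$f_0(u,w)\ge f_0(u,z)+D_2f_0(u,z)(w-z)-\kappa[u-z]^p \tag{3.10}$$

for all $u,w,z$. Here $D_2$ is the derivative in the second argument. Define

$$f(u,w)=\sup_{z\in X}\big\{f_0(u,z)+D_2f_0(u,z)(w-z)-2\kappa[u-z]^p\big\}.$$

This is convex in $w$. The choice $z=w$ and inequality (3.10) give

$$f_0(u,w)-2\kappa[u-w]^p\le f(u,w)\le f_0(u,w). \tag{3.11}$$

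Since $f_0$ is antisymmetric, $f$ is monotone and satisfies (B1). Since $[u-w]^p\lesssim\Delta_p(u,w)$ by (2.3), estimates (3.9) and (3.11) give (B5).

By (3.10), the term with index $z$ is at most $f_0(u,w)-\kappa[u-z]^p$. Terms with $[u-z]^p>2[u-w]^p$ may therefore be discarded. For $[u],[w]\le R$, the supremum can thus be taken over the fixed set $[z]\le5R$. By (2.4) and Hölder's inequality, these terms are uniformly Lipschitz in $(u,w)$ for the seminorm $[\cdot]$ on that region. So is $f$. Compactness of $K$ now gives (B4), and continuity together with convexity gives (B3).

*Step 3: irreducibility.* By (3.11), the derivative of $f(u,\cdot)$ at $u$ is $2Bu$ plus the derivative of the $C^2$ function $\lambda[\cdot]^p$. Homogeneity of $B$ and differentiation of $\langle Bu,u\rangle=0$ give

$$\langle B'(u)u,v\rangle=(p-1)\langle Bu,v\rangle,\qquad\langle B'(u)v,u\rangle=-\langle Bu,v\rangle .$$

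Choose $u,v\in X$ with $u^i=\xi_i$ for $i<p$ and $v^1=\xi_p$ near $\operatorname{supp}\psi$. Then $\langle Bu,v\rangle=1$, so $B'(u)$ is not symmetric on the plane spanned by $u,v$. Apply Lemma 3.7. □

### 3.4. The classification

**Theorem 3.10.** *Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open, let $2\le p<\infty$, and give $X=W_0^{1,p}(\Omega;\mathbb R^m)$ the norm $\|\nabla u\|_{L_p}$.*

(i) *If $p\notin\mathcal E(m,n)$, then every $f:X\times X\to\mathbb R$ satisfying Condition B is reducible. The function $\Phi$ can be chosen quasiconvex and weakly sequentially continuous, and convex if $f$ is monotone.*

(ii) *If $p\in\mathcal E(m,n)$, then some monotone $f:X\times X\to\mathbb R$ satisfying Condition B is not reducible.*

***Proof.*** Part (ii) is Lemmas 3.8 and 3.9. For (i), put $\Phi=\Gamma(0,\cdot)$. It is weakly sequentially continuous by Lemma 3.5(iii). By Lemma 3.6,

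$$\Phi(x+sv)-\Phi(x)=\int_0^sG(x+tv,v)\,dt\qquad(s>0). \tag{3.12}$$

Let $C$ be convex and $x\in C$. By (B1) and (B3), $x\in EP(f,C)$ if and only if $F(x,y-x)\ge0$ for all $y\in C$. Fix $y\in C$ and put $v=y-x$.

If $F(x,v)\ge0$, then $G(x+tv,v)\ge0$ for $t>0$ by Lemma 3.5(i). Hence $\Phi(y)\ge\Phi(x)$.

If $F(x,v)<0$, then $F(x+tv,v)<0$ for small $t$ by upper semicontinuity. Sublinearity gives $F(x+tv,-v)>0$, so $G(x+tv,v)<0$. Hence $\Phi(x+sv)<\Phi(x)$ for small $s>0$.

Together these statements give $EP(f,C)=\operatorname{Argmin}_C\Phi$.

By Lemma 3.5(i), once the integrand in (3.12) has been positive, it stays nonnegative. Thus $\Phi$ is quasiconvex on every line. Finally, if $f$ is monotone and $v=z-y$, then

$$F(y,v)\le f(y,z)\le-f(z,y)\le-F(z,-v)\le F(z,v).$$

Exchanging $y$ and $z$ gives $F(z,-v)\le F(y,-v)$. So the integrand in (3.12) is nondecreasing, and $\Phi$ is convex. □

**Remark 3.11.** The conclusion of Theorem 3.10(i) also holds in $L_p(0,1)$ for every $p>2$. After Lemma 3.4, its proof uses only reflexivity and (2.3). To prove Lemma 3.4 in $L_p(0,1)$, take $x_j=(1+r_j)x$, $h_j=(1-r_j)h$ and $h_j'=(1-r_j)h'$, where $r_j$ are the Rademacher functions. These sequences converge weakly to $x,h,h'$, and $|x_j|^{p-2}(|h_j|^2+|h_j'|^2)=0$ almost everywhere.

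## 4. Application to variational inequality problems

A variational inequality corresponds to $f(x,y)=\langle Bx,y-x\rangle$ with $B:X\to X^*$. In this case (B5) becomes the relative Lipschitz condition

$$\langle Bx-By,z-y\rangle\le c_1\Delta_p(x,y)+c_2\Delta_p(y,z). \tag{4.1}$$

Moreover, (B4) implies that $B$ is sequentially weak-to-weak continuous. The application to split variational inequalities in [15, Section 4] is made in Hilbert spaces. For monotone operators on $X$, its hypotheses become trivial at every $p>2$, including the exceptional exponents.

**Theorem 4.1.** *Let $X$ be as in Theorem 3.10, with $p>2$. If $B:X\to X^*$ is monotone, sequentially weak-to-weak continuous and satisfies (4.1) on $X$, then $B$ is constant.*

***Proof.*** Let $u=\varphi e$, with $\varphi\in W_0^{1,p}(\Omega)$ and $e\in\mathbb R^m$. Put

$$\theta_j^\pm(t)=\int_0^t(1\pm\operatorname{sgn}\sin js)\,ds,\qquad u_j^\pm=\theta_j^\pm(\varphi)\,e .$$

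Then $\|u_j^\pm\|\le2\|u\|$ and $u_j^\pm-u\to0$ uniformly, so $u_j^\pm\rightharpoonup u$. By the chain rule, $|\nabla u_j^+||\nabla u_j^-|=0$ almost everywhere.

Fix $v\in X$ and $R>0$. For $|t|\le R$ and $0<\delta\le1$, apply (4.1) with

$$y=tu_j^+,\qquad x=y+\delta u_j^-,\qquad z=y\pm\delta^{p/2}v .$$

By (2.2) and (2.3), the right side is $O(\delta^p)$, uniformly in $j$ and $t$. Letting $j\to\infty$ gives

$$|\langle B((t+\delta)u)-B(tu),v\rangle|=O(\delta^{p/2}).$$

Since $p/2>1$, it follows that $B(tu)=B(0)$ for all real $t$.

For any $x\in X$, monotonicity now gives $\langle Bx-B(0),x-tu\rangle\ge0$ for all $t$. Hence $\langle Bx-B(0),u\rangle=0$. Functions of the form $\varphi e$ span $X$, so $Bx=B(0)$. □

For instance, the convection operator $\langle Bu,v\rangle=\int_\Omega\partial_1u\cdot v$ is linear, compact and monotone. It satisfies (4.1) when $p=2$ and for no $p>2$.

## 5. Illustrations

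Table 1 lists the exponents at which Condition B reaches beyond minimization.

| $(m,n)$ | $\mathcal E(m,n)$ |
|---|---|
| $m=1$ or $n=1$ | $2$ |
| $(2,2)$ | $2,4$ |
| $(2,3)$ | $2,3,4$ |
| $(3,3)$ | $2,3,4,6$ |
| $(5,5)$ | $2,3,4,5,6,8,10$ |

**Table 1.** Exceptional exponents for $W_0^{1,p}(\Omega;\mathbb R^m)$, $\Omega\subset\mathbb R^n$.

The following example shows two ways of admitting irreducible problems at every exponent.

**Example 5.1.** Let $p>2$, and let $Hu$ denote either $\partial_1u^1$ or $u^1$. Take $\vartheta\in C_c^\infty(\mathbb R)$, supported in $(0,\infty)$, with $\vartheta(t)=t$ near $1$. With $\psi_i$ as in Lemma 3.8, define $f$ by (3.7) using

$$\sigma_i(u)=\int_\Omega\psi_i\,\vartheta(Hu),\qquad\chi(u)=\int_\Omega|Hu|^2 .$$

The $\sigma_i$ are bounded, and their second derivatives in a direction $v$ are bounded by a constant times $\chi(v)$. For large $\lambda$, the bifunction $f$ is therefore continuous, antisymmetric and convex in its second argument. Since $\vartheta$ is Lipschitz and vanishes near zero,

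$$|\sigma(x)-\sigma(y)|^2\lesssim\int_\Omega(|Hx|+|Hy|)^{p-2}|Hx-Hy|^2. \tag{5.1}$$

Choose $e_i$ supported in the $i$th ball with $He_i=1$ on $\operatorname{supp}\psi_i$. Then $\sigma_i(t_1e_1+t_2e_2)=t_i$ near $(1,1)$, so the field $T$ has curl $2$ there. Lemma 3.7 gives a monotone bifunction $\hat f$ that is not reducible.

(a) Let $Hu=\partial_1u^1$. By (3.8) and (5.1), $\hat f$ satisfies (B1), (B2), (B3) and (B5). It is concave and continuous in its first argument, hence weakly upper semicontinuous in that argument. So Theorem 3.10(i) fails if (B4) is weakened to this semicontinuity.

(b) Let $Hu=u^1$. Then (B4) holds by Rellich's theorem. By (3.8) and (5.1), (B5) holds for the Bregman distance of the equivalent norm $(\int_\Omega(|\nabla u|^p+|u|^p))^{1/p}$. So the classification depends on the norm.

## 6. Conclusions

We have determined when the hypotheses that [15] places on its first bifunction go beyond minimization in $W_0^{1,p}(\Omega;\mathbb R^m)$ with the gradient norm, for $p\ge2$. They do so precisely on the finite set $\mathcal E(m,n)$, and each exponent in this set is realized by a Jacobian minor. For $p>2$, they admit no variational inequality with a nonconstant monotone operator.

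These results use Condition B on the whole space, as stated in [15], and place no restriction on the second bifunction of the split problem. By Example 5.1, weakening joint weak continuity or changing the norm admits irreducible problems at every exponent. We leave open whether the objective function in Theorem 3.10(i) can always be chosen convex when $f$ is only pseudomonotone.
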